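# On Sparsity in Asynchronous Variance Reduction when the Scheduler Sees the Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous SVRG attains linear speedup on sparse finite sums for delays up to $\Delta^{-1/2}$, where $\Delta$ bounds the fraction of components that share a coordinate. This guarantee and its successors assume that what a processor reads is independent of the index it samples. Sparse implementations cannot ensure this, because they sample first and then read the relevant coordinates. Whether the assumption can be removed has remained open. We show that it cannot, and determine what survives when timing may depend on the indices already drawn. With inconsistent reads, sparsity gives no worst-case benefit: for every $\Delta$, constant step size SGD, SVRG, SAGA and their hybrids diverge on a quadratic at constant delay. With consistent reads, SVRG has linear speedup exactly up to delay $\Theta\big(\log^2(1/\Delta)/\log\log(1/\Delta)\big)$.

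## 1 Introduction

Variance reduced (VR) methods such as SVRG [2] and SAGA [3] converge linearly on smooth, strongly convex problems of the form

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

Reddi, Hefny, Sra, Póczos and Smola [1] showed that this rate survives asynchrony. Suppose that each coordinate appears in at most a fraction $\Delta$ of the $f_i$, and that reads are consistent and at most $\tau$ updates old. Then SVRG keeps a step size of order $1/L$ for $\tau\le\Delta^{-1/2}$, which yields a speedup of order $\tau$.

Their proof treats the delayed gradient as unbiased, which implicitly requires the read to be independent of the sampled index. But a processor that exploits sparsity must know its index in order to know what to read. The timing of reads and writes can then depend on the indices that the processors hold. We ask how much of the guarantee follows from sparsity and bounded delay alone.

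**Contributions.** We answer this question up to constant factors in both standard read models. Let

$$\tau_\Delta:=\frac{\log^2(1/\Delta)}{\log\log(1/\Delta)}.$$

(i) With inconsistent reads, the largest safe step size for SVRG is $\Theta(1/(L\tau))$, however small $\Delta$ is. The counterexample is quadratic and covers all unbiased methods in the framework of [1].

(ii) With consistent reads, the model of [1], SVRG keeps a step size of order $1/L$ when $\tau\le c\,\tau_\Delta$. Any fixed step size of that order can diverge once $\tau$ is a large enough multiple of $\tau_\Delta$.

**Related work.** Sparsity-based analyses of lock-free methods go back to Hogwild! [4]. Mania et al. [5] identified the independence assumption and removed it for Hogwild! with bounded gradients. They measure sparsity for that method through the graph of overlapping supports, which is complete in our examples.

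Leblond et al. [6] extended the $\Delta^{-1/2}$ guarantee to inconsistent reads, and Zhou et al. [7] added acceleration. For SGD, Stich et al. [8] improved the condition to $\tau=O(1/\Delta)$. All three assume independence, which can be enforced by reading the entire vector. Removing it for sparse SVRG and SAGA is posed as an open problem in [6, footnote 9], and the gap is noted again in [7, Section 4].

Our scheduler is a restricted form of the strong adversary of Alistarh et al. [9], whose lower bound is one-dimensional and hence dense. For coordinate descent, Cheung et al. [10] removed the analogous assumption while keeping polynomially large delays, at the price of a modified Lipschitz parameter. Our results rule out such an outcome in terms of $\Delta$.

Our proofs use the variance bound of [2], a perturbed iterate comparison in the spirit of [5], and the standard random construction of a disperser for symbol-fixing sources (see [11] for such sources).

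## 2 A General Framework for Sample-Aware Scheduling

Each $f_i$ is convex, has an $L$-Lipschitz gradient, and depends only on the coordinates in a set $e_i$. The average $f$ is $\lambda$-strongly convex with minimizer $x^*$. Let $\|x\|_i$ be the Euclidean norm of $x$ restricted to $e_i$. The problem is *$\Delta$-sparse* if $\mathbb E_i\|x\|_i^2\le\Delta\|x\|^2$ for all $x$, that is, if each coordinate lies in at most $\Delta n$ supports. For a step size $\eta$, we write

$$F=f-f(x^*),\qquad \kappa=L/\lambda,\qquad \rho=\eta L\in(0,1].$$

**The methods.** An epoch starts, after synchronization, at $x^0=\tilde x^k$. It draws fresh independent uniform indices $i_0,\dots,i_{m-1}$ and performs

$$x^{t+1}=x^t-\eta\Big(\nabla f_{i_t}(\hat x^t)+c_{i_t}(A^{D'(t)})\Big).\tag{2.1}$$

Here $\hat x^t$ is the vector read, $A^t$ is auxiliary state determined by the history before step $t$, and $\sum_i c_i(A)=0$. As in [1, Theorem 2], $\tilde x^{k+1}$ is uniform among $x^0,\dots,x^{m-1}$.

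SGD has $c_i=0$, and SVRG has $c_i=\nabla f(\tilde x^k)-\nabla f_i(\tilde x^k)$. The updates of SAGA, the hybrid HSAG of [1], and the sparse estimators of [5, 6] also have this form.

**The reads.** All time stamps at step $t$, including $D'(t)$, lie in $[\max\{0,t-\tau\},\,t]$, where $\tau\ge1$ is an integer. A *consistent* read is $\hat x^t=x^{D(t)}$. In an *inconsistent* read, each coordinate has its own time stamp.

**The scheduler.** Think of $\tau+1$ processors that write in turn, each drawing its next index just after it writes. When the counter equals $r$, they hold $i_r,\dots,i_{r+\tau}$. A *sample-aware* scheduler decides which reads occur at time $r$ using the problem and all indices drawn so far. It cannot change or reorder the indices, and it knows nothing about indices not yet drawn.

### 2.1 Convergence Analysis

We first state what can be guaranteed without independence.

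**Theorem 1.** *There is an absolute constant $\Delta_0>0$ with the following property. Run SVRG on a $\Delta$-sparse problem under any sample-aware scheduler, and suppose that one of the following holds.*

*(a) Reads are consistent, $\Delta\le\Delta_0$, $\tau\le\tau_\Delta/2000$ and $\rho\le1/10$. Set $\omega=5\rho$.*

*(b) Reads are consistent or inconsistent, and $\rho\tau\le1/100$. Set $\omega=45\rho\tau$.*

*Then*

$$\mathbb E F(\tilde x^{k+1})\le\frac{1/(\lambda\eta m)+\omega}{1-\omega}\;\mathbb E F(\tilde x^k).$$

For example, in case (a) the step size $\eta=0.05/L$ from [1] and $m=\lceil160\kappa\rceil$ halve the expected error in every epoch.

Case (b) does not use sparsity and serves as a baseline. Case (a) requires more work. A direct union bound over the $\tau^{O(\tau)}$ recent schedules only reaches $\tau\log\tau\lesssim\log(1/\Delta)$. We show that every trajectory is close to one described by few scheduling decisions, and apply this compression twice. This reaches $\tau\log\tau\lesssim\log^2(1/\Delta)$. All proofs are in the appendix.

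## 3 Limits of Asynchronous Variance Reduction

If many stale updates act on one coordinate, they overshoot and amplify it. Sparsity makes this unlikely for any fixed coordinate. However, the indices currently held by the processors may always have *some* coordinate in common. Our schedulers steer the error to that coordinate before the updates arrive.

### 3.1 Divergence Analysis

We begin with inconsistent reads, where steering is easy. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 2.** *Let $\Delta\le1/2$ and $\tau\ge27/\rho$. There is a $\Delta$-sparse quadratic problem with $n=\Theta(1/(\rho\Delta))$ and $\kappa=2n$ such that the following holds. For every method (2.1), every $\tilde x^0\ne x^*$ and every $m\ge C\rho^{-2}\log(1/\Delta)$, some sample-aware scheduler with inconsistent reads gives*

$$\mathbb E F(\tilde x^k)\ge2^{k\rho m/10}F(\tilde x^0)\qquad\text{for all }k.$$

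*For SVRG, such a scheduler can also ensure $\max_t F(x^t)\ge2^{\rho m/10}F(\tilde x^0)$ in the first epoch with probability at least $1-(1-\Delta/2)^{\lfloor m/4\rfloor}$.*

Thus $\eta=0.05/L$ fails at $\tau=540$ for arbitrarily small $\Delta$, in the regime $\kappa=\Theta(n)$ emphasized in [1].

With consistent reads, the scheduler chooses only one time stamp per step. The next result shows that this is enough as soon as Theorem 1(a) stops applying, up to a constant factor.

**Theorem 3.** *Let $\Delta\le\Delta_0$, put $\Lambda_\rho=\log\frac1{\rho\Delta}$, and suppose that*

$$\tau\ge\frac{C\,\Lambda_\rho^2}{\rho\log(\Lambda_\rho/\rho)}.$$

*There are a $\Delta$-sparse problem with $n=\lceil(\rho\Delta)^{-2}\rceil$ and $\kappa=n^{10}$, and a point $\tilde x^0\neq x^*$, such that the following holds. For every $m>\tau$, some sample-aware scheduler with consistent reads makes SVRG satisfy*

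$$\mathbb E F(\tilde x^k)\ge2^{km/\tau}F(\tilde x^0)\qquad\text{for all }k.$$

*Moreover, $\max_tF(x^t)\ge2^{m/\tau}F(\tilde x^0)$ in the first epoch with probability at least $1-m\,n^{-\log n}$.*

For fixed $\rho$, the required delay is $O(\tau_\Delta)$. Replicating every component $n^9$ times leaves the dynamics unchanged and makes $\kappa$ equal to the number of components.

The threshold has a simple interpretation. Passing a message through arbitrary samples shrinks its amplitude by a power of $\Delta$. Recovering this loss takes about $\log(1/\Delta)$ updates on a common coordinate. Naming that coordinate takes about $\log^2(1/\Delta)$ bits, and each time stamp supplies about $\log\tau$ bits.

Following [1], we measure speedup through the epoch size needed to halve the error. Let $m^*$ be the least $m$ for which some $\eta\le1/L$ guarantees $\mathbb EF(\tilde x^{k+1})\le\frac12\mathbb EF(\tilde x^k)$ for SVRG. The guarantee must hold for all problems with parameters $(L,\lambda,\Delta)$, all starting points and all sample-aware schedulers. Serial SVRG needs $m=\Theta(\kappa)$, so we call $\tau\kappa/m^*$ the *speedup*.

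**Corollary 1.** *Let $\Delta\le\Delta_0$, and let $\kappa$ be sufficiently large in terms of $\Delta$ and $\tau$.*

*(i) With inconsistent reads, the speedup is $\Theta(1)$.*

*(ii) With consistent reads, the speedup is $\Theta(\tau)$ for $\tau\le\tau_\Delta/2000$, and it is $O(\tau_\Delta)$ for all $\tau\le1/\Delta$.*

## 4 Discussion & Future Work

The speedup of order $\Delta^{-1/2}$ in [1] depends on independence as well as sparsity. Against a sample-aware scheduler, it falls to $\Theta(\tau_\Delta)$ with consistent reads and to a constant with inconsistent reads.

These are worst-case results with large constants, and they do not predict behavior on typical hardware. For fixed $\rho$, the dimension is polynomial in $1/\Delta$ in Theorem 2 and quasi-polynomial in Theorem 3. The results leave intact the speedups available without sparsity when $n\gg\kappa$ [6].

The lower bounds also apply to schedulers that may reorder writes, but Theorem 1 is proved only for writes in sampling order. It would be interesting to remove this restriction, and to find the consistent read threshold for quadratics and linear models.

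## A Appendix

**Notation.** We fix an epoch and condition on everything before it, and on any private randomness of the scheduler. Write $\tilde x=x^0$, let $\tilde x^+$ be the output of the epoch, and put $u^t=x^{t+1}-x^t$. Let $\mathcal F_s=\sigma(i_0,\dots,i_{s-1})$. By the definition of the scheduler, $x^r$ is $\mathcal F_{r+\tau}$-measurable. Logarithms are natural. Whenever $\Delta\le\Delta_0$ is assumed, we use inequalities that hold for sufficiently small $\Delta_0$. Lemmas 1 and 2 are proved at the end.

### Proof of Theorem 1

Let $g_i(x)=\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x)$. Then $\|g_i(x)-g_i(x')\|\le L\|x-x'\|_i$. By [2, proof of Theorem 1], every fixed $x$ satisfies

$$\mathbb E_i\|g_i(x)\|^2\le4L\big(F(x)+F(\tilde x)\big).\tag{A.1}$$

For the analysis, extend the epoch by $4\tau$ undelayed steps with fresh indices. Set $x^r=\tilde x$ for $r<0$, and omit steps with negative index throughout. Sums over $t$ run over $0\le t<m+4\tau$. Define

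$$y_t=x^{t-4\tau},\qquad V_t=\sum_{s=t-4\tau}^{t-1}\|u^s\|,\qquad v_t=\max\big\{\|\hat x^t-y_t\|_{i_t},\ \|x^t-y_t\|_{i_t}\big\},$$

$$U=\sum_t\mathbb E\|u^t\|^2,\qquad Q=\sum_t\mathbb Ev_t^2,\qquad G=\sum_t\mathbb E\big[F(y_t)+F(\tilde x)\big].$$

In both read models, $v_t\le V_t$. The point $y_t$ is independent of $i_t$. Cauchy–Schwarz and (A.1) therefore give

$$\sum_t\mathbb EV_t^2\le16\tau^2U,\qquad U\le8\eta^2LG+2\rho^2Q.\tag{A.2}$$

Convexity and smoothness of $f_i$ imply

$$\langle\nabla f_i(\hat x),y-x^*\rangle\ge f_i(y)-f_i(x^*)-\tfrac L2\|\hat x-y\|_i^2.$$

The SVRG correction has mean zero given $y_t$, so

$$2\,\mathbb E\langle y_t-x^*,u^t\rangle\le-2\eta\,\mathbb EF(y_t)+\rho\,\mathbb Ev_t^2.$$

Expand $\|x^{t+1}-x^*\|^2$, sum over $t$, and use $\|\tilde x-x^*\|^2\le2F(\tilde x)/\lambda$. This yields

$$2\eta\sum_t\mathbb EF(y_t)\le\frac2\lambda F(\tilde x)+\mathcal E,\qquad \mathcal E:=U+\rho Q+2\sum_t\mathbb E\langle x^t-y_t,u^t\rangle.\tag{A.3}$$

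We claim that $\mathcal E\le2\eta\omega G$.

*Case (b).* Here $Q\le16\tau^2U$, so (A.2) gives $U\le9\eta^2LG$. Hence

$$\mathcal E\le(1+16\rho\tau^2+8\tau)U\le90\tau\eta^2LG=2\eta\omega G.$$

*Case (a).* Lemma 1 gives $Q\le\Delta^{1/10}(U+\eta^2LG)$. With (A.2), this yields $U\le9\eta^2LG$ and $Q\le10\Delta^{1/10}\eta^2LG$.

Put $p=\eta\nabla f(\tilde x)$. Averaging the smoothness inequalities of the $f_i$ shows that $f$ is $\Delta L$-smooth, so $\|p\|^2\le2\Delta\eta^2LF(\tilde x)$. Since $u^t+p$ is supported on $e_{i_t}$,

$$|\langle x^t-y_t,u^t\rangle|\le v_t\|u^t+p\|+V_t\|p\|\le v_t\|u^t\|+2V_t\|p\|.$$

Consequently,

$$\mathcal E\le U+\rho Q+2\sqrt{QU}+16\tau\sqrt{2\Delta\eta^2LG\,U}\le10\eta^2LG=2\eta\omega G.$$

In both cases, substitute the claim into (A.3). Since $\sum_t\mathbb EF(y_t)=4\tau F(\tilde x)+m\,\mathbb EF(\tilde x^+)$, we get

$$(1-\omega)\big(4\tau F(\tilde x)+m\,\mathbb EF(\tilde x^+)\big)\le\Big(\frac1{\lambda\eta}+\omega(m+4\tau)\Big)F(\tilde x).$$

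As $\omega\le1/2$, the terms containing $\tau$ can be dropped. ∎

### Proof of Theorem 2

**The problem.** Let $b=\lceil8/\rho\rceil\le9/\rho$ and $n=\lceil2b/\Delta\rceil$. Let $\mathcal A$ be the family of subsets of $[n]$ of size $2b$, and let $N\in[|\mathcal A|,2|\mathcal A|)$ be a power of two. Take an orthonormal Hadamard basis of $\mathbb R^N$, with entries $\pm N^{-1/2}$. Assign distinct basis vectors $h_a$ to the sets $a\in\mathcal A$.

The variable $x$ has one block $x_a\in\mathbb R^N$ for each $a$, so $d=|\mathcal A|N\le2(2e/\Delta)^{4b}$. Write $[a,h]$ for the vector equal to $h$ on block $a$ and zero elsewhere. Let $T$ exchange $[a,h_{a'}]$ with $[a',h_a]$ for all $a,a'$, and fix $[a,h]$ for every unassigned basis vector $h$. Then $T$ is symmetric and orthogonal.

Let $P_i$ project onto the blocks with $i\in a$, and set

$$f_i(x)=\tfrac L4\big\langle P_ix,(I+T)P_ix\big\rangle.$$

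Each $f_i$ is convex and $L$-smooth, and $x^*=0$. Each coordinate lies in a fraction $2b/n\in[\Delta/2,\Delta]$ of the supports.

For $a\ne a'$, the Hessian of $f$ preserves the span of $[a,h_{a'}]$ and $[a',h_a]$, with eigenvalues $\frac L{2n}(2b\pm|a\cap a'|)\ge\frac L{2n}$. Basis vectors fixed by $T$ have eigenvalue $2bL/n$. So we may take $\lambda=L/(2n)$.

**Moving a displacement between blocks.** Define $|v|_a=\|v_a\|_1/\sqrt N$. Every Hadamard vector $h$ satisfies $|\langle h,v_a\rangle|\le|v|_a\le\|v\|$.

Let $r<s$ and $v=x^s-x^r$. Suppose that the indices of steps $s,\dots,s+p-1$ all lie in $a\cap a'$. We claim that reads at times $r$ and $s$ can ensure

$$|x^{s+p}-x^s|_{a'}\ge\frac{\rho p}4\,|v|_a.\tag{A.4}$$

Consider two options, $+$ and $-$. Under option $\pm$, all $p$ steps take from $x^s$ those coordinates $j$ of block $a$ with $\pm(v_a)_j(h_{a'})_j>0$. They take all other coordinates from $x^r$. Under both options they use $A^s$, so the corrections agree.

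The two vectors read differ by a vector $w$ supported on block $a$, with $\langle h_{a'},w_a\rangle=|v|_a$. For $i\in a\cap a'$,

$$\big\langle[a',h_a],\nabla f_i(w)\big\rangle=\tfrac L2\big(1+\mathbb 1(a=a')\big)|v|_a.$$

The two resulting values of $\langle[a',h_a],x^{s+p}-x^s\rangle$ thus differ by at least $\rho p|v|_a/2$. One of them has absolute value at least half of this, which proves (A.4).

**The schedule.** Suppose that $s\ge1$ and $i_s\in a$. Divide the steps after $s$ into $R$ consecutive batches of size $b$, taking as many as finish by time $m-1$. Let $B_1,\dots,B_R$ be their index sets, and put $B_0=\{i_s\}$ and $B_{R+1}=\emptyset$. Choose $a_j\in\mathcal A$ containing $B_{j-1}\cup B_j$.

Apply (A.4) with $p=1$ to move the displacement $x^s-x^{s-1}$ from block $a$ to block $a_1$. Then let batch $j$ move the preceding displacement from $a_j$ to $a_{j+1}$. Each batch gains a factor $\rho b/4\ge2$. Hence one endpoint of the last batch has norm at least

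$$2^R\,\frac\rho8\,|u^{s-1}|_a.\tag{A.5}$$

Batch $j$ reads no earlier than the start of batch $j-1$, and its choice depends on no index beyond batch $j+1$. Since $\tau\ge3b$, the schedule is admissible. Steps not specified above read the current state.

**Growth.** Choose $a$ with $|\nabla f(\tilde x)|_a\ge\|\nabla f(\tilde x)\|/\sqrt d\ge\lambda\|\tilde x\|/\sqrt d$. Since $\mathbb Eu^0=-\eta\nabla f(\tilde x)$, Jensen's inequality gives

$$\mathbb E|u^0|_a^2\ge\Big(\frac\rho{2n}\Big)^2\frac{\|\tilde x\|^2}d.$$

Independently of $u^0$, the event $i_1\in a$ has probability at least $\Delta/2$. On this event, run the schedule with $s=1$, so that $R\ge\rho m/9-2$. The iterate in (A.5) is selected with probability $1/m$. Using $\frac\lambda2\|x\|^2\le F(x)\le\frac L2\|x\|^2$, we obtain

$$\frac{\mathbb EF(\tilde x^+)}{F(\tilde x)}\ge\frac{4^R}m\cdot\frac\Delta2\Big(\frac\rho8\Big)^2\Big(\frac\rho{2n}\Big)^2\frac1{2nd}\ge\frac{2^{2\rho m/9}}{\rho m}\,e^{-O(\rho^{-1}\log(1/\Delta))}.$$

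This is at least $2^{\rho m/10}$ under the assumption on $m$. Iterating over epochs proves the first claim.

For SVRG, let $s\ge1$ instead be the first time with $i_s\in a$. Then $u^{s-1}$ equals $-\eta\nabla f(\tilde x)$ on block $a$. We have $s\le m/4$ with the stated probability, and in that case $R\ge\rho m/12-2$. By (A.5), some iterate has

$$F(x^t)/F(\tilde x)\ge2^{\rho m/6}e^{-O(\rho^{-1}\log(1/\Delta))}\ge2^{\rho m/10}.\qquad∎$$

### Proof of Theorem 3

The schedule runs in rounds. A large coordinate advances clocks that every component can read. The scheduler encodes a message in the times at which different components read their clocks. One component decodes the message and excites a coordinate shared by the upcoming samples. Those samples amplify it, which advances the clocks again.

**Parameters.** Set

$$\mu=n^{-10},\qquad\gamma=\rho\mu/2,\qquad b=\lceil8/\rho\rceil,\qquad K=b\lceil100\log_2n\rceil,$$

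$$S=\Big\lfloor\frac{\log n}{2\rho}\Big\rfloor,\qquad J=\Big\lceil\frac{2K\log n}{\log S}\Big\rceil,\qquad\ell=2(J+K+1).$$

Since $1/\rho\le\Delta\sqrt n$ and $n$ is large, we have

$$K+1\le\Delta n,\qquad2\le S\le n,\qquad4\ell\le n^{3/4},\qquad\gamma^2\ge n^{-21}.$$

The hypothesis on $\tau$ gives $\tau\ge3\ell$.

**The problem.** For all $i,j\in[n]$ there are coordinates $z_{ij}$ and $w_{ij}$, which lie in $e_i$ and $e_j$ only. For each tuple $a=(a_0,\dots,a_K)\in[n]^{K+1}$ there is a coordinate $y_a$, which lies in $e_{a_0},\dots,e_{a_K}$ only. The problem is therefore $\Delta$-sparse.

Write $x_\flat=(z,w)$, and let $y^{(i)}$ be the restriction of $y$ to $e_i$. Put $W_i=(w_{ji})_{j\in[n]}$ and $Y_i=(y_a)_{a:\,a_0=i}$.

For a vector $y$ and a scalar $z$, let $H(y,z)$ be half the squared distance to the cone $\{\|y\|\le z\}$. This function is convex and 1-smooth, with $\partial_zH(y,0)=-\|y\|/2$. By rotational symmetry, $\nabla_yH$ is $y$ times a scalar in $[0,1]$. With $\Phi$ from Lemma 2, define

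$$\varphi_i(x)=2n\|x\|_i^2+\sum_jH(y^{(i)},z_{ij})-\Big(\sum_jz_{ji}\Big)\Big(\sum_jw_{ij}\Big)+\mu\,\Phi(W_i,Y_i),$$

$$f_i(x)=\frac L2\Big(\frac12\|y^{(i)}\|^2+\mu\varphi_i(x)\Big).$$

The four terms of $\varphi_i$ have smoothness constants at most $4n$, $n$, $n$ and $\mu$. So $\varphi_i$ is $7n$-smooth, and it is $2n$-strongly convex on $e_i$. Hence $f_i$ is convex and $L$-smooth, and $f$ is $\mu L$-strongly convex. All component gradients vanish at $x^*=0$.

We need three gradient formulas. First, if $p$ is an entry of $a$, then

$$\eta\,\frac{\partial f_p}{\partial y_a}=\frac\rho2(1+\alpha)\,y_a+\mathbb 1(p=a_0)\,\gamma\mu\,\frac{\partial\Phi}{\partial y_a}\qquad\text{for some }\alpha=\alpha(x,p)\in[0,1].\tag{A.6}$$

Next, for $i\ne j$ define the *clock* $C_{ij}(x)=\sum_lz_{li}-4n\,w_{ij}$, a linear functional of norm at most $5n$. Then

$$-\eta\,\frac{\partial f_i}{\partial w_{ij}}(x)=\gamma\,C_{ij}(x).\tag{A.7}$$

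Finally, compare $x$ with $(y,0,0)$. The $(z,w)$ part of $\nabla\varphi_p(x)$ is within $6n\|x_\flat\|+\mu\|x\|$ of the vector that equals $-\|y^{(p)}\|/2$ at each $z_{pl}$ and zero elsewhere. So for every $p$,

$$\Big|C_{ij}\big({-\eta\nabla f_p(x)}\big)-\frac\gamma2\|y^{(p)}\|\Big|\le30\gamma n^2\big(\|x_\flat\|+\mu\|x\|\big).\tag{A.8}$$

**The invariant.** Let $M_t=\max_{0\le s\le t}\|x^s\|$. Call time $t$ *ready* if there are $S$ times in $[t-\ell,t]$ such that, for every $i\ne j$, the values of $C_{ij}$ at these times are pairwise at least $\gamma n^{-4}M_t$ apart.

Let $\mathcal K=\{x\ne0:\|x_\flat\|\le n^{-4}\|x\|\}$, and suppose that $\tilde x\in\mathcal K$. Let the first $\ell$ steps read $\tilde x$. Each of them adds $-\eta\nabla f(\tilde x)$. By (A.8) and $\sum_p\|y^{(p)}\|\ge\|y\|$, each advances every clock by at least $\gamma\|\tilde x\|/(4n)$. Since $M_\ell\le n\|\tilde x\|$, time $\ell$ is ready.

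We now describe a round of $2\ell$ steps that starts at a ready time $t_0$. Write $M=M_{t_0}$. The schedule of a round will depend on no index from a later round. In particular, the indices of this round are independent of $x^{t_0}$.

**Good rounds.** Call the round *good* if the following two conditions hold.

1. Each half of the round contains at least $\ell/2$ distinct indices.
2. Let $a=(a_0,\dots,a_K)$ list the first $K+1$ distinct indices of the second half, in order. Each of the vectors $x^{t_0}$, $\nabla f_p(x^{t_0})/L$ and $\nabla f_p(\tilde x)/L$, for $p\in[n]$, has $y_a$ coordinate at most $n^{-K/4}M$ in absolute value.

A given half violates the first condition with probability at most $2^\ell(\ell/n)^{\ell/2}\le n^{-\ell/8}\le n^{-K/4}$.

Given the first condition, $a$ is uniform over the tuples with distinct entries, of which there are at least $n^{3K/4}$. Each of the $2n+1$ vectors has norm at most $M$, so it has at most $n^{K/2}$ coordinates above the threshold. Conditionally on the earlier rounds, the round therefore fails to be good with probability at most

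$$(2n+3)\,n^{-K/4}\le n^{-\log n}.$$

After a round that is not good, the scheduler uses no delays for the rest of the epoch.

In a good round, choose $J$ *signal* steps in the first half, with distinct indices that do not occur in $a$. The first step of the second half, which has index $a_0$, is the *decoder*. The first occurrences of $a_1,\dots,a_K$ in the second half are the *amplifiers*. All other steps are *idle* and read $x^{t_0}$.

By the second condition, the initial value of $y_a$, the idle updates to $y_a$ and all SVRG corrections to $y_a$ have total absolute value at most

$$(1+6\ell)\,n^{-K/4}M\le\zeta:=n^{1-K/4}M.$$

**Signalling and decoding.** Each signal step reads at one of the $S$ times supplied by readiness. For every such choice, the iterates through time $t_0+\ell$ have norm at most $(1+3\ell)M\le nM$. Also $|y_a|\le\zeta$ at time $t_0+\ell$.

Consider the vector $W_{a_0}$ at time $t_0+\ell$. The choice for the signal step with index $i$ affects only its entry $w_{ia_0}$. By (A.7), the $S$ possible values of that entry are pairwise at least $\gamma^2n^{-4}M\ge n^{-25}M$ apart. Thus $W_{a_0}$ ranges over a product set as in Lemma 2. Choose the signal reads to produce the point that the lemma assigns to the coordinate $y_a$.

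The decoder reads the current iterate. Since $\Phi$ is 1-smooth, it sees $\partial\Phi/\partial y_a\ge n^{-61}M-\zeta$. By (A.6), after its update

$$|y_a|\ge\gamma\mu\,(n^{-61}M-\zeta)-2\zeta\ge n^{-83}M\ge\zeta.$$

**Amplification.** Split the amplifiers, in order, into groups of $b$. The first group reads the iterate just after the decoder. Every later group reads the iterate just after the last step of the preceding group.

By (A.6), a group that reads the value $y_a$ leaves the value $(1-\beta)y_a+\delta$, where $\beta\ge b\rho/2\ge4$ and $|\delta|\le\zeta$. So every group at least doubles $|y_a|$. There are at least $100\log_2n$ groups, and hence

$$M':=M_{t_0+2\ell}\ge n^{10}M.\tag{A.9}$$

**The end of the round is ready.** Each step of the round changes $x_\flat$ by at most $21n\gamma M'$. By (A.9), every iterate of the epoch so far satisfies

$$\|x_\flat\|\le M+42\ell n\gamma M'\le2n^{-8}M'.$$

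In particular, an iterate of norm $M'$ lies in $\mathcal K$. We also have $\|\tilde x\|\le n^{-10}M'$.

Let $q_t$ be the norm of $y^{(i_t)}$ in the vector read at step $t$. Apply (A.8) to the three terms of the SVRG update. It shows that step $t$ of the round advances every clock by at least

$$\gamma\big(q_t/2-n^{-5}M'\big).\tag{A.10}$$

Call a step of the second half a *tick* if $q_t\ge n^{-3}M'$. A tick multiplies $M_t$ by at most $1+3\rho$. Any other step of that half increases $M_t$ by at most

$$\rho\|\hat x^t\|_{i_t}+2\rho\|\tilde x\|\le2n^{-3}M'.$$

Moreover, $M_{t_0+\ell}\le nM\le n^{-3}M'$. If there are $S'$ ticks, it follows that

$$M'\le e^{3\rho S'}(2\ell+1)\,n^{-3}M'\le e^{3\rho S'}n^{-2}M'.$$

Thus $S'\ge2\log n/(3\rho)\ge S$. By (A.10), the values of any clock just after two different ticks differ by at least $\gamma(n^{-3}/2-\ell n^{-5})M'\ge\gamma n^{-4}M'$. So time $t_0+2\ell$ is ready.

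All reads of the round occur at or after time $t_0-\ell$, and all choices are functions of the indices before $t_0+2\ell$. Since $\tau\ge3\ell$, the schedule is admissible.

**Conclusion.** By time $m-1$ the epoch completes $R=\lfloor(m-1-\ell)/(2\ell)\rfloor\ge1$ rounds, and $m\le5R\ell\le n^R$. Any remaining steps are undelayed. All rounds are good with probability at least $\max\{2^{-R},\,1-m\,n^{-\log n}\}$. In that case some iterate in $\mathcal K$ has norm at least $n^{10R}\|\tilde x\|$.

Take any $\tilde x^0\in\mathcal K$. Since $\kappa=n^{10}$ and $m/\tau\le5R/3$, the claim about the first epoch follows. Furthermore, for every $\tilde x\in\mathcal K$,

$$\mathbb E\big[\|\tilde x^+\|^2\,\mathbb 1(\tilde x^+\in\mathcal K)\big]\ge\frac{2^{-R}n^{20R}}m\|\tilde x\|^2\ge n^{18R}\|\tilde x\|^2.$$

Iterating gives, for $k\ge1$,

$$\mathbb EF(\tilde x^k)\ge n^{18Rk-10}F(\tilde x^0)\ge2^{km/\tau}F(\tilde x^0).\qquad∎$$

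### Proof of Corollary 1

For the lower bounds on the speedup, apply Theorem 1 with $\omega=1/4$ and $m=\lceil8\kappa/\rho\rceil$.

For the upper bounds, suppose that $(\eta,m)$ guarantees halving. Take $n=d=\lceil1/\Delta\rceil\le\kappa$ and $f_i(x)=n\lambda x_i^2/2$, with no delays. Then $\mathbb Ex^t=(1-\eta\lambda)^t\tilde x$. By Jensen's inequality, halving requires $(1-\eta\lambda)^{2m}\le1/2$. So $m\ge\kappa/(4\rho)$, and the speedup is at most $4\rho\tau$.

It remains to bound $\rho\tau$, and we may assume $\rho\ge1/\tau$. For sufficiently large $\kappa$, the problems of Theorems 2 and 3 are then $\lambda$-strongly convex, and $m$ satisfies their hypotheses. With inconsistent reads, Theorem 2 forces $\rho\tau<27$. With consistent reads and $\tau\le1/\Delta$, we have $\log(1/\Delta)\le\Lambda_\rho\le2\log(1/\Delta)$, so Theorem 3 forces $\rho\tau\le4C\tau_\Delta$. ∎

### Other Lemmata

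**Lemma 1.** *In case (a) of Theorem 1, with the notation of its proof, $Q\le\Delta^{1/10}(U+\eta^2LG)$.*

*Proof.* Fix $t$, and write $y=y_t$, $V=V_t$, $\Lambda=\log(1/\Delta)$ and $\varepsilon=\Delta^{1/4}$. For $t-3\tau\le s\le t$, put

$$V(s)=\sum_{r=t-4\tau}^{s-1}\|u^r\|,\qquad\nu_s=\max_{s-\tau\le r\le s}\|x^r-y\|_{i_s},\qquad\xi_s=\eta\|g_{i_s}(y)\|.$$

Let $\Xi=\sum_{s=t-3\tau}^{t-1}\xi_s$. We have $v_t\le\nu_t$, and

$$\nu_s\le V(s),\qquad V(s+1)\le V(s)+\xi_s+\nu_s.\tag{A.11}$$

In particular, $V\le2^{3\tau}\big(V(t-3\tau)+\Xi\big)$ always.

**Replays.** Let $a\in\{t-3\tau,\,t-2\tau,\,t-\tau\}$. A *replay from $a$* is a sequence $\bar x$ that agrees with $x$ through time $a$ and then follows

$$\bar x^{s+1}=\bar x^s-\eta g_{i_s}(p_s),\qquad a\le s<t.$$

A fixed, nonrandom pattern specifies for each $s$ either $p_s=y$, or $p_s=\bar x^r$ for a particular $r\in[s-\tau,s]$. The *weight* of the replay is the number of steps of the second kind. There are at most $(1+3\tau(\tau+1))^h\le(3\tau)^{2h}$ patterns of weight at most $h$.

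A step $s\in[a+\tau,t]$ is a *hit* of the replay if

$$\|\bar x^r-y\|_{i_s}>\varepsilon\|\bar x^r-y\|\qquad\text{for some }r\in[s-\tau,s].$$

These vectors are $\mathcal F_s$-measurable. By sparsity and Markov's inequality, a hit has probability at most $(\tau+1)\sqrt\Delta$ given $\mathcal F_s$. This remains true if we also condition on one index $i_j$ with $j\ne s$.

Put $\psi(h)=\lceil16h\log(3\tau)/\Lambda\rceil+4$, and fix $j<t$. A replay with more than $\psi(h)$ hits has at least $\psi(h)$ hits at steps other than $j$. Since $3\tau(\tau+1)\sqrt\Delta\le\Delta^{1/4}$, a union bound gives

$$\begin{aligned}&\mathbb P\big(\text{some replay from }a\text{ of weight}\le h\text{ has more than }\psi(h)\text{ hits}\ \big|\ \mathcal F_{a+\tau},\,i_j\big)\\&\qquad\le(3\tau)^{2h}\Delta^{\psi(h)/4}\le\Delta\,9^{-h}.\end{aligned}\tag{A.12}$$

Let $h_1=\psi(3\tau)$ and $h_2=\psi(h_1)$. The assumption on $\tau$ gives $\log(3\tau)\le2\log\Lambda$. Hence

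$$h_1\le0.048\Lambda+5\le\Lambda/20,\qquad h_2\le2\log\Lambda+5.$$

We define two events.

- $\mathcal B_0$: some replay from $t-3\tau$ has more than $h_1$ hits.
- $\mathcal B_1$: some replay from $t-2\tau$ of weight at most $h_1$ has more than $h_2$ hits, or some replay from $t-\tau$ of weight at most $h_2$ has a hit at $t$.

By (A.12), and since $(3\tau)^{2h_2}=e^{O(\log^2\Lambda)}$,

$$\begin{aligned}\mathbb P(\mathcal B_0\mid\mathcal F_{t-2\tau},i_j)&\le\Delta\,9^{-3\tau},\\ \mathbb P(\mathcal B_1\mid\mathcal F_{t-\tau},i_j)&\le\Delta+(3\tau)^{2h_2}(\tau+1)\sqrt\Delta\le\Delta^{1/4}.\end{aligned}\tag{A.13}$$

The true trajectory always coincides with some replay from $t-3\tau$. So outside $\mathcal B_0$, all but $h_1$ steps $s\in[t-2\tau,t]$ satisfy $\nu_s\le\varepsilon V(s)$. By (A.11), outside $\mathcal B_0$ we have

$$V\le2^{h_1}(1+\varepsilon)^{2\tau}\big(V(t-2\tau)+\Xi\big)\le2\Delta^{-1/20}\big(V(t-2\tau)+\Xi\big).\tag{A.14}$$

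**Compression.** Let $a\in\{t-2\tau,\,t-\tau\}$ and $\theta\ge\varepsilon$. Suppose that at most $h$ steps $s\in[a,t)$ have $\nu_s>\theta V$. Consider the replay from $a$ that uses the true time stamp at those steps and uses $y$ at all others. Its weight is at most $h$.

A step with the true time stamp at most doubles $\max_{r\le s}\|x^r-\bar x^r\|$. Any other step adds at most $\theta V$ to it. This distance therefore never exceeds $\delta:=2\tau2^h\theta V$. If $s\in[a+\tau,t]$ is not a hit of this replay, then

$$\nu_s\le\delta+\varepsilon(V+\delta)\le5\tau2^h\theta V.$$

Outside $\mathcal B_0\cup\mathcal B_1$, apply this first with $(a,h,\theta)=(t-2\tau,h_1,\varepsilon)$. It shows that at most $h_2$ steps in $[t-\tau,t]$ have $\nu_s>5\tau2^{h_1}\varepsilon V$. A second application, with $a=t-\tau$ and $h=h_2$, gives

$$\nu_t\le25\tau^22^{h_1+h_2}\varepsilon V\le\Delta^{1/6}V.$$

**Taking expectations.** On $\mathcal B_1\setminus\mathcal B_0$ we use $\nu_t\le V$ and (A.14). On $\mathcal B_0$ we use the bound following (A.11). Altogether,

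$$\nu_t^2\le\Delta^{1/3}V^2+4\Delta^{-1/10}\big(V(t-2\tau)+\Xi\big)^2\mathbb 1_{\mathcal B_1}+4^{3\tau}\big(V(t-3\tau)+\Xi\big)^2\mathbb 1_{\mathcal B_0}.$$

Bound each squared sum by $3\tau+1$ times the sum of its squared terms. The variable $V(t-2\tau)$ is $\mathcal F_{t-\tau}$-measurable, and $V(t-3\tau)$ is $\mathcal F_{t-2\tau}$-measurable. Each $\xi_j$ is determined by $\mathcal F_{t-3\tau}$ and $i_j$. So (A.13) applies term by term, and

$$\mathbb E\nu_t^2\le\Delta^{1/3}\,\mathbb EV^2+(3\tau+1)\big(4\Delta^{3/20}+\Delta\big)\Big(\mathbb EV^2+\sum_{j=t-3\tau}^{t-1}\mathbb E\xi_j^2\Big).$$

Each of these $i_j$ is independent of $y$, so (A.1) gives $\mathbb E\xi_j^2\le4\eta^2L\,\mathbb E[F(y)+F(\tilde x)]$. Summing over $t$ and using (A.2) yields

$$Q\le O(\tau^3\Delta^{3/20})\,(U+\eta^2LG).$$

Since $\tau\le\Lambda^2$, the lemma follows. ∎

**Lemma 2.** *Let $n$ be sufficiently large. Let $3\le K\le n$ and $S,J\le n$ satisfy $S^J\ge n^{2K}$, and put $N=n^K$. There is a function $\Phi:\mathbb R^n\times\mathbb R^N\to\mathbb R$ with a 1-Lipschitz gradient and $\nabla\Phi(0)=0$ that has the following property.*

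*Let $M>0$, and let $\mathcal W=\prod_{j=1}^n\mathcal W_j$ lie in the ball of radius $nM$ about the origin. Suppose that $J$ of the factors consist of $S$ numbers pairwise at least $n^{-25}M$ apart, and that the others are singletons. Then for each $a\in[N]$ there is $W\in\mathcal W$ such that*

$$\frac{\partial\Phi}{\partial Y_a}(W,Y)\ge n^{-61}M\qquad\text{whenever }\|Y\|\le nM\text{ and }Y_a=0.$$

*Proof.* **A coloring.** Put $B=n^{27}$. A *box* is a product subset of $\{-3B,\dots,3B\}^n$ with $J$ factors of size $S$ and all other factors singletons. There are at most $(7B)^{n^2}$ boxes.

Color the grid points independently and uniformly with $2N$ colors. The probability that some box misses some color is at most

$$(7B)^{n^2}\cdot2N\exp\big({-S^J/(2N)}\big)\le\exp\big(O(n^2\log n)-n^K/2\big)<1.$$

Merging the colors in pairs gives a coloring $c$, with values in $[N]$, under which every box contains every color at least twice.

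**The function.** Put $P=n^2+1$ and $\Sigma=\{0,1/P,\dots,(P-1)/P\}$. Choose smooth $[0,1]$-valued functions $\vartheta$ and $\chi$ as follows.

- The function $\vartheta$ is 1-periodic. It vanishes within distance $1/(4P)$ of $\mathbb Z$ and equals 1 at distance at least $1/(2P)$. Its derivatives satisfy $\vartheta'=O(P)$ and $\vartheta''=O(P^2)$.
- The function $\chi$ equals 1 on $[1/2,B]$ and vanishes outside $[1/4,2B]$. Its first two derivatives are $O(1)$.

Define

$$\Psi(W,Y)=\chi\big(\|(W,Y)\|\big)\sum_{\sigma\in\Sigma}Y_{c(\lfloor W-\sigma\mathbf 1\rfloor)}\prod_{j=1}^n\vartheta(W_j-\sigma),$$

$$\Phi(W,Y)=n^{-35}\sum_{l\in\mathbb Z}4^l\,\Psi(2^{-l}W,2^{-l}Y).$$

Each product vanishes near the discontinuities of its floor, so $\Psi$ is smooth. Each product has Hessian norm $O(nP^2)$, so $\Psi$ has Hessian norm $O(BnP^3)=O(n^{34})$.

Only $O(\log n)$ scales $l$ contribute near any nonzero point. Hence $\|\nabla^2\Phi\|\le1$ away from the origin. Near the origin, $\Phi$ is quadratically small and its gradient is linearly small. So $\nabla\Phi(0)=0$, and $\nabla\Phi$ is 1-Lipschitz everywhere.

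**The property.** Choose $h=2^l$ with $n^{-25}M/2<h\le n^{-25}M$. The factors of $\mathcal W/h$ contain at most $nS<P$ numbers in total. Each such number is at distance less than $1/(2P)$ from $\mathbb Z+\sigma$ for at most one $\sigma\in\Sigma$. So for some $\sigma$, the product of the $\vartheta$ terms equals 1 on all of $\mathcal W/h$.

For this $\sigma$, the map $W\mapsto\lfloor W/h-\sigma\mathbf 1\rfloor$ sends $\mathcal W$ bijectively onto a box. Two points of $\mathcal W$ therefore receive color $a$. They are at least $h$ apart, so one of them, $W$, has norm at least $h/2$. For $\|Y\|\le nM$, we then have $\|(W,Y)\|/h\in[1/2,B]$.

When $Y_a=0$, every radial cutoff has zero derivative in $Y_a$. Every scale and shift then contributes a nonnegative amount to $\partial\Phi/\partial Y_a$. The chosen pair $(l,\sigma)$ contributes $n^{-35}h\ge n^{-61}M$. ∎
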